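\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ga}{\mathbb{G}_a}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}

\title{Which non-Gaussian likelihoods admit closed-form\\ Gaussian Process predictions and attributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions, variational objectives and Integrated Gradients of Gaussian Process models all require the Gaussian expectation of a non-linear function. For the square, exponential and probit inverse link-functions this expectation has a formula. For many others it is said to have none. This paper determines exactly when a formula exists. We allow arbitrary nestings of algebraic operations, integrals and solutions of linear differential equations, and prove that a scalar link has a closed-form Gaussian mean if and only if it piecewise solves a linear differential equation with polynomial coefficients. This excludes the logistic-normal and Poisson-lognormal integrals and the expected probit log-likelihood. If only elementary functions and the normal distribution function are allowed, every formula reduces to a sum of products of a polynomial, the exponential of a quadratic and a single probit. We deduce that probit has no multi-class counterpart: no link that approaches the arg max for large inputs has such a formula for its predictions with three or more classes, or for its attributions with four or more. The proofs rest on a descent theorem for linear differential equations compatible with the heat equation.
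\end{abstract}

\section{Introduction}
Gaussian Process (GP) models describe labels and counts by passing a latent Gaussian function through an inverse link-function. After a Gaussian approximation of the posterior, most quantities of interest are Gaussian expectations of that function, of its logarithm or of its derivative. Whether these expectations have formulas often decides which link is used.

Feature attribution is a clear instance. \citet{seitz} computes mean Integrated Gradients \citep{ig} analytically for the square, exponential and probit links, and turns to approximations for sigmoid and softmax because they lack a closed form.

\textbf{Problem.} Is this list a matter of which integrals happen to have been evaluated, or is it forced? If softmax has no formula, could a better designed multi-class link have one? Liouville's theory of integration in finite terms does not decide these questions. It concerns indefinite integrals, and a definite integral can be elementary when the indefinite one is not.

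\textbf{Contribution.} We classify the scalar links with a closed-form Gaussian mean, assuming only a growth condition on the link. Theorem~\ref{t1} does so for a very wide notion of formula, which includes all compositions of elementary, error, Bessel and hypergeometric functions. Theorem~\ref{t2} treats formulas in elementary functions and the normal distribution function $\Phi$. It shows that the three known types, namely polynomial, exponential and probit, generate all of them. Theorem~\ref{t3} rules out such formulas for every multi-class link that approaches the arg max, with sharp thresholds on the number of classes. For sigmoid and softmax, Theorem~\ref{t4} also excludes solutions of non-linear algebraic differential equations.

\textbf{Related work.} Exact attributions for Gaussian likelihoods are due to \citet{butler}, and the variational models we have in mind are those of \citet{hensman}. That the logistic-normal integral has no closed form is commonly stated as a fact, recently by \citet{pirjol26}, and its approximation remains an active subject \citep{li}. \citet{pirjol13} relates it to the Mordell integral. \citet{zhang} discusses the intractability of such integrals in terms of Liouville's theorem. We know of no earlier proof of these impossibility statements and of no classification.

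The positive direction of Theorem~\ref{t1} is a standard closure property of holonomic functions \citep{zeilberger}, used for example to compute orthant probabilities \citep{koyama}. The converse is new. Our wide class of formulas is the field version of the class studied by \citet{jps}. Indefinite integration with error functions is treated by \citet{ssc}.

The proofs use Picard--Vessiot theory \citep{vdps}, prolongation with respect to a parameter \citep{cassidy}, Robba's factorization of differential operators \citep{kedlaya}, and invariant differential forms in the manner of \citet{ax} and \citet{rosenlicht}. Theorem~\ref{t4} is an application of the classical method of H\"older and Ostrowski, in the form given by \citet{hardouin}.

\textbf{Outline.} Section 2 reduces predictions and attributions to one integral transform, and Section 3 defines closed forms. Section 4 states the results, Section 5 applies them to common links, and Section 6 discusses their limits. The proofs are in the appendices.

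\textbf{Notation.} $Z,Z_1,Z_2,\dots$ are independent standard normal variables with density $\phi$ and distribution function $\Phi$, and $s(y)=1/(1+e^{-y})$. The variable $x$ is a latent mean and $v$ is a latent variance. A prime or $\partial$ denotes differentiation in $x$. Appendix A lists further symbols.

\section{Gaussian Process predictions and attributions}
A \emph{link} is a measurable $g:\R\to\R$ with $\int|g(y)|e^{-\varepsilon y^2}dy<\infty$ for every $\varepsilon>0$. If the latent function at some input has distribution $\mathcal N(x,v)$, the predictive mean is
\begin{equation}
u_g(x,v)=\E\,g(x+\sqrt v Z).
\end{equation}
It is entire in $x$, analytic in $v>0$, and satisfies the heat equation $2\,\partial_v u_g=u_g''$.

The mean Integrated Gradient is a path integral, or a Riemann sum, of terms $\E[g'(X)Y]$. Here $X$ is the latent value at a point of the path and $Y$ is a partial derivative of the GP at that point.

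\begin{lemma}\label{stein}
Let $g$ be locally absolutely continuous and let $g'$ be a link. If $(X,Y)$ is Gaussian and $X\sim\mathcal N(x,v)$, then
\[
\E[g'(X)Y]=\E[Y]\,u_g'(x,v)+\operatorname{Cov}(X,Y)\,u_g''(x,v).
\]
\end{lemma}
This is Stein's identity.\footnote{Condition on $X$ and use $\E[g'(X)(X-x)]=v\,u_g''$. The exponential and probit formulas printed in \citet{seitz} divide the covariance by $\operatorname{Var}Y$ where $\operatorname{Var}X$ is needed; Lemma~\ref{stein} gives the corrected ones.} A formula for the attribution terms therefore exists exactly when there is one for $u_g'=u_{g'}$.

For $C$ classes, let the measurable function $G:\R^C\to[0,1]$ give the probability of the first class. With independent latent GPs, the predictive probability as a function of the first latent mean is
\begin{equation}\label{multi}
u_G(x;\pi)=\E\,G\big(x+\sqrt{v_1}Z_1,\ \mu_2+\sqrt{v_2}Z_2,\ \dots,\ \mu_C+\sqrt{v_C}Z_C\big),
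\end{equation}
where $\pi=(\mu_2,\dots,\mu_C,v_1,\dots,v_C)$. A formula for the attribution terms contains one for $u_G'$ as a special case.

\section{Closed-form expressions}
\begin{definition}
A function $h$ of $x$ has \emph{closed form} if, on some disc in $\CC$, there are fields of meromorphic functions
\[
\CC(x)=K_0\subset K_1\subset\dots\subset K_n\ni h
\]
such that $K_j$ is generated over $K_{j-1}$ by a function $y_j$ and its derivatives, where $y_j$ solves a non-zero homogeneous linear differential equation with coefficients in $K_{j-1}$.

The function is \emph{$\Phi$-elementary} if each step adjoins an algebraic element, or $e^f$, or $\log f$, or the pair $\phi(f),\Phi(f)$, with $f\in K_{j-1}$.
\end{definition}

Closed forms are stable under arithmetic, solving algebraic equations, differentiation, integration and composition. Complex constants are allowed, so trigonometric functions and Dawson's integral are $\Phi$-elementary. Both notions concern $x$ only. The formula may depend on the variance in any way.

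\begin{definition}
A link $g$ is \emph{holonomic} if finitely many points divide $\R$ into intervals on each of which $g$ agrees almost everywhere with an analytic solution of a non-zero linear differential equation with polynomial coefficients.
\end{definition}

Finally, let $\cP$ be the set of finite sums
\begin{equation}\label{classP}
\sum_j p_j(x)\,e^{q_j(x)}\,\Phi(\ell_j(x)),\qquad p_j,q_j,\ell_j\in\CC[x],\quad\deg q_j\le2,\quad\deg\ell_j\le1 .
\end{equation}

\section{Closed forms for Gaussian Processes with non-Gaussian likelihood}
Write $h_\pi$ for either $u_G(\cdot\,;\pi)$ or $u_g(\cdot,v)$, with $\pi=v$ in the second case. Call $\pi$ \emph{generic} if every polynomial relation over $\Q$ between the numbers $h_\pi^{(n)}(a)$, for $n\ge0$ and $a\in\Q(i)$, also holds at all other parameter values. The next Lemma lets us use the heat equation at a single variance.

\begin{lemma}\label{generic}
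Almost every $\pi$ is generic. For a scalar link, all but countably many $v$ are generic. If $\pi$ is generic and $h=h_\pi$, there is a derivation $\tau$ of the field $\CC$ such that
\begin{equation}\label{flow}
\tau\big(h^{(n)}(a)\big)=h^{(n+2)}(a)\qquad(n\ge0,\ a\in\Q(i)),
\end{equation}
and such that every matrix equation $\tau Y=AY$ over $\CC$ has an invertible solution.
\end{lemma}
The proof is in Appendix B. Our main result is the following.

\begin{theorem}\label{t1}
For a link $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] $u_g(\cdot,v)$ has closed form for uncountably many $v>0$.
\item[(b)] $g$ is holonomic.
\item[(c)] For every $v>0$, $u_g(\cdot,v)$ solves a non-zero linear differential equation with polynomial coefficients.
\end{enumerate}
\end{theorem}
Since $u_g$ has closed form exactly when $u_g'$ does, the same criterion decides whether the attribution terms in Lemma~\ref{stein} have closed form.

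The proof, in Appendix C, removes the layers of a formula one at a time. A non-zero $h\in K_n$ solves the linear equation $y'=(h'/h)\,y$ over $K_n$. We show that a linear equation compatible with the heat flow can always be replaced by one over the preceding field, at the cost of a higher order.

\begin{theorem}\label{t2}
For a link $g$, the function $u_g(\cdot,v)$ is $\Phi$-elementary for uncountably many $v$ if and only if it belongs to $\cP$ for some $v$. At every generic $v$, it is $\Phi$-elementary if and only if it belongs to $\cP$.
\end{theorem}
Thus logarithms, roots, quotients, nested functions and products of two probits are never needed. The proof is in Appendix D.

For several classes we make one assumption on the link:
\begin{equation}\label{argmax}
\lim_{\lambda\to\infty}G(\lambda y)=\mathbf 1\{y_1>\max_{j>1}y_j\}\qquad\text{for almost every }y\in\R^C .
\end{equation}
Softmax, multinomial probit and sparsemax all satisfy it.

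\begin{theorem}\label{t3}
Let $G$ satisfy \eqref{argmax} and let $\pi$ be generic. If $C\ge3$, then $u_G(\cdot\,;\pi)$ is not $\Phi$-elementary. If $C\ge4$, neither is $u_G'(\cdot\,;\pi)$.
\end{theorem}
Both thresholds are sharp. For the multinomial probit link, $u_G$ is a probit when $C=2$, and $u_G'$ is a sum of two products of a Gaussian density and a probit when $C=3$. The proof is in Appendix E.

Some special functions, such as the Lambert, theta and Painlev\'e functions, are defined by non-linear differential equations. For sigmoid and softmax, these do not help either.

\begin{theorem}\label{t4}
For every $v>0$, the function $h=u_s(\cdot,v)$ satisfies no equation $P(x,h,h',\dots,h^{(m)})=0$ with a non-zero complex polynomial $P$. The same holds for $u_G(\cdot\,;\pi)$ when $G$ is the softmax link, $C\ge2$ and $\pi$ is generic.
\end{theorem}
The proof is in Appendix F.

\section{Examples}
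\subsection{Common links}
A meromorphic solution of a linear differential equation with polynomial coefficients has finitely many poles, and an entire solution has finite order. The derivative of a solution solves an equation of the same kind. These facts and Theorem~\ref{t1} give Table~\ref{tab}. The entry $\log\Phi$ uses that $\Phi$ has infinitely many complex zeros.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Link & Closed-form mean & Reason\\
\midrule
$y^2$, $e^y$, $\Phi(y)$, $\max(y,0)$, $y\Phi(y)$ & yes & mean lies in $\cP$\\
$\arctan y$, $y/\sqrt{1+y^2}$, $\Phi(y)^k$ ($k\in\mathbb N$) & yes & holonomic\\
$s(y)$, $\tanh y$, $\log(1+e^y)$, $y\,s(y)$ & no & $g'$ has infinitely many poles\\
$\log s(y)$, $\log\Phi(y)$ & no & $g'$ has infinitely many poles\\
$1-\exp(-e^y)$, $\exp(ky-e^y)$ & no & entire of infinite order\\
\bottomrule
\end{tabular}
\caption{\textit{``No'' holds for all but countably many variances. The last row covers the complementary log-log link, the Poisson-lognormal probabilities and the Laplace transform of the lognormal distribution.}}
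\label{tab}
\end{table}

\subsection{Training and prediction with the same link}
Variational training of a binary classifier needs the Gaussian means of $\log g$ and $\log(1-g)$, while prediction needs that of $g$.

\begin{corollary}
Let $g:\R\to(0,1)$ be such that $\log g$ and $\log(1-g)$ are links. All three Gaussian means have closed form at every variance if and only if $g$ agrees almost everywhere with a piecewise algebraic function with finitely many pieces.
\end{corollary}
\begin{proof}
Algebraic functions and their logarithms solve linear equations with polynomial coefficients, which gives one direction. For the other, all three links are holonomic by Theorem~\ref{t1}. \citet{singer} proved that if $y$ and $\exp\int y$ both solve linear differential equations over $\CC(x)$, then $y$ is algebraic. Hence $g'/g$ and $g'/(1-g)$ are algebraic on each piece. Either $g$ is constant there, or their ratio $(1-g)/g$ is algebraic.
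\end{proof}

\subsection{Sharpness of Theorem~\ref{t1}}
One variance is not enough in (a). The function $h(x)=\prod_{n\ge1}(1-x/n^4)^{n^2}$ is entire of order $3/4$. It has closed form, because $h'/h=\sum_n n^2/(x-n^4)$ is elementary by the partial fraction expansion of the cotangent. It has zeros of unbounded multiplicity, so it solves no linear equation with polynomial coefficients. Yet $h=u_g(\cdot,1)$ for the link $g(y)=\E\,h(y+iZ)$.

Non-linear equations cannot be admitted in Theorem~\ref{t1} either. The link $\lfloor y\rfloor$ is not holonomic, but the derivative of its Gaussian mean is a Jacobi theta function.

\section{Discussion}
A scalar link has a closed-form Gaussian mean exactly when it is holonomic. In that case a differential equation for the mean follows from one for the link by the substitution \eqref{weyl} below. Formulas built from elementary functions and $\Phi$ all have the shape \eqref{classP}, which cannot describe a competition between three classes.

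\textbf{Limitations.} \textit{Scope of the formulas:} our classes do not contain arbitrary infinite series or the Gamma function of a variable argument. \textit{Several outputs:} Theorem~\ref{t3} needs an assumption such as \eqref{argmax}. A stick-breaking product of probits violates it and has a $\Phi$-elementary mean for independent GPs. \textit{Numerics:} the absence of a formula does not prevent fast and accurate approximation.

\textbf{Other directions.} We have not classified the multi-output links with a closed form in the wide sense, and we expect them to be the holonomic distributions. It is also open which links have a Gaussian mean that satisfies a non-linear algebraic differential equation.

\appendix
\section{List of symbols and notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Explanation\\
\midrule
$\tau$ & Derivation commuting with $\partial$, which stands in for $2\,\partial_v$\\
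$K[\partial]$ & Ring of linear differential operators with coefficients in $K$\\
$\tau L$ & Operator obtained by applying $\tau$ to the coefficients of $L$\\
$F((t))$ & Formal Laurent series in $t$ over $F$\\
$\Ga,\ \Gm$ & Additive and multiplicative algebraic groups over $\CC$\\
$N^H$ & Subfield of $N$ fixed by the group $H$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{generic}}
The real-analytic functions $\pi\mapsto h_\pi^{(n)}(a)$ generate a countable $\Q$-algebra $R$. The parameter domain is connected, so each non-zero element of $R$ vanishes only on a null set, which is countable in dimension one. Parameters outside all these sets are generic.

At a generic parameter, evaluation embeds $R$ in $\CC$. By the heat equation, twice the derivative in the first variance is a derivation of $R$ satisfying \eqref{flow}. Extend it to the countable fraction field $k\subset\CC$, and embed $k$ in a differentially closed field $\mathcal U$ with the cardinality of the continuum. Both $\mathcal U$ and $\CC$ are algebraically closed and have the same transcendence degree over $k$, so they are isomorphic over $k$. Transport the derivation of $\mathcal U$ to $\CC$. In a differentially closed field, every linear system has an invertible solution matrix. \qed

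\section{Proof of Theorem~\ref{t1}}
A $(\partial,\tau)$-field is a field of characteristic zero with two commuting derivations. Over such a field $K$, put
\[
T(L)=\tau L+L\partial^2\qquad(L\in K[\partial]).
\]
Then
\begin{equation}\label{prod}
T(QL)=(\tau Q)L+Q\,T(L).
\end{equation}
Call a left ideal $I\subset K[\partial]$ \emph{caloric} if $T(I)\subset I$. If $\tau h=h''$, then $T(L)h=\tau(Lh)$, so the annihilator of $h$ is caloric. Ideals remain caloric under extension of the field and under intersection with $F[\partial]$ for a $(\partial,\tau)$-subfield $F$.

A non-zero caloric ideal has a monic generator
\[
L=\partial^m+l_1\partial^{m-1}+\dots+l_m .
\]
We may assume $m\ge1$ throughout. On the $m$-dimensional space $V=K[\partial]/I$, the map $T$ induces an action of $\tau$ that commutes with $\partial$ and obeys the Leibniz rule. The classes $e_j$ of $\partial^j$ satisfy
\begin{equation}\label{ej}
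\partial e_j=e_{j+1},\qquad\tau e_j=e_{j+2}.
\end{equation}

We say that $K$ \emph{descends} to $F$ if every non-zero caloric ideal of $K[\partial]$ contains a non-zero element of $F[\partial]$. This property is transitive. It holds when $K/F$ is algebraic: the coefficients of $L$ lie in a finite extension of $F$, so the $e_j$ span a finite-dimensional $F$-space.

\subsection{Operators with large coefficients}
\begin{lemma}\label{slope}
Let $K$ be complete for a non-archimedean absolute value that is trivial on $\Q$. Suppose that $|\partial a|\le d|a|$ and $|\tau a|\le d|a|$ for all $a\in K$, where $d\ge1$. Let $L$ generate a caloric ideal, and suppose that $r=\max_j|l_j|^{1/j}>d$. Then there is $b\in K$ with
\[
|b|>1\qquad\text{and}\qquad|\partial^jb|\le(d/r)^j\,|b|\quad(j\ge0).
\]
\end{lemma}
\begin{proof}
Let $k$ be the largest index with $|l_k|=r^k$. Robba's factorization by slopes \citep[Section 6.4]{kedlaya} states that, since $r>d$, we have $L=QP$ with
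\begin{align*}
P&=\partial^k+p_1\partial^{k-1}+\dots+p_k,& |p_j|&\le r^j,\quad|p_k|=r^k,\\
Q&=\partial^{m-k}+q_1\partial^{m-k-1}+\dots+q_{m-k},& |q_j|&<r^j.
\end{align*}
In $W=K[\partial]/K[\partial]P$, let $e$ be the column of classes of $1,\partial,\dots,\partial^{k-1}$. Then $\partial e=Ae$, where $A$ is the companion matrix of $P$. Use the norms
\[
\Big\|\sum_ic_ie_i\Big\|=\max_i|c_i|r^i,\qquad\|B\|=\max_{i,j}|B_{ij}|r^{j-i}.
\]
The matrix norm is submultiplicative, and inspection gives $\|A\|\le r$ and $\|A^{-1}\|\le1/r$. Since $r>d$, it follows that $\|\partial w\|=r\|w\|$ on $W$. Hence $\|Qw\|=r^{m-k}\|w\|$, so $Q$ is injective on $W$.

By \eqref{prod}, $Q\,T(P)$ vanishes in $W$. So does $T(P)$, which means that $P$ generates a caloric ideal. Now $\tau e=\partial^2e=(A'+A^2)e$, and $\tau\partial e=\partial\tau e$ gives the matrix Burgers equation
\[
\tau A=A''+2A'A.
\]
Put $N_j=\|\partial^jA\|$. Differentiate the equation $j$ times, solve for $(\partial^{j+1}A)A$ and multiply by $A^{-1}$. This gives
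\[
N_{j+1}\le r^{-1}\max\Big(dN_j,\ dN_{j+1},\ \max_{0\le i<j}N_{i+1}N_{j-i}\Big).
\]
The middle term can be dropped because $d<r$. By induction, $N_j\le r(d/r)^j$. Take $b=p_k=-A_{k-1,0}$.
\end{proof}

\subsection{Poles at finite points}
\begin{lemma}\label{finite}
Let $K=F(t)$, with $F$ algebraically closed and $t$ transcendental. Suppose that $\partial$ and $\tau$ preserve $F$ and $F[t]$, and that $t'$ does not vanish at $t=0$. For a non-zero caloric ideal, the coordinates of the $e_j$, $j\ge0$, in a fixed basis of $V$ have poles of bounded order at $t=0$.
\end{lemma}
\begin{proof}
Let $\cO$ be the local ring at $t=0$. Work in $F((t))$ with $d=|t|^{-1}$. Every $b$ with a pole satisfies $|\partial b|=d|b|$, so Lemma~\ref{slope} forces $r\le d$. This says that $t^jl_j\in\cO$ for all $j$. Hence the lattice $\Lambda=\sum_{j<m}\cO\,t^je_j$ is stable under $\vartheta=(t/t')\partial$.

Put $\beta=\tau t/t'\in\cO$ and $\delta=\tau-\beta\partial$. Then $\delta\cO\subset\cO$ and $\delta t=0$. The commutator $[\delta,\vartheta]$ equals $c\,\partial$ for some $c\in K$, both on $K$ and on $V$. Applying it to $t$ shows that $c=0$.

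We show that the powers of $\delta$ are uniformly bounded on $V$. This is a familiar property of regular singular connections \citep{deligne}. Let $n_k\ge0$ be the least integer with $\delta^k\Lambda\subset t^{-n_k}\Lambda$. Suppose that $k\ge1$ and $n_k>n_i$ for all $i<k$. By the Leibniz rule, $\delta^k$ then induces a non-zero $F$-linear map
\[
\Lambda/t\Lambda\longrightarrow t^{-n_k}\Lambda/t^{1-n_k}\Lambda
\]
that commutes with $\vartheta$. The operator $\vartheta$ is $F$-linear on both spaces. If its eigenvalues on the first are $\lambda_1,\dots,\lambda_m$, those on the second are $\lambda_i-n_k$. So $n_k$ is one of the finitely many differences $\lambda_i-\lambda_j$. The sequence $(n_k)$ is therefore bounded.

It follows that the $\cO$-module generated by all $\delta^ke_0$ and $\delta^ke_1$ is bounded. It is stable under $\delta$, and it contains every $e_j$, because \eqref{ej} gives $e_{j+2}=\delta e_j+\beta e_{j+1}$.
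\end{proof}

\subsection{Removing one integral or one exponential}
In the next two lemmas, all fields are $(\partial,\tau)$-fields that contain $\CC(x)$ and whose $\partial$-constants are $\CC$. Galois-theoretic terms refer to $\partial$ alone. We use the following standard observation. If $w$ lies in a Picard--Vessiot extension of $F$ and $w'\in F$, then $\sigma\mapsto\sigma w-w$ is an algebraic homomorphism from the Galois group to $\Ga$.

\begin{lemma}\label{onestep}
Let $K=F(\theta)$, where $\theta$ is transcendental over $F$ and either $\theta'\in F$ or $\theta'/\theta\in F$. Then $K$ descends to $F$.
\end{lemma}
\begin{proof}
We may assume that $F$ is algebraically closed, since algebraic extensions descend and add no constants. In the first case $(\tau\theta)'\in F$, so $\tau\theta\in\CC\theta+F$ by the observation above. In the second case $(\tau\theta/\theta)'\in F$, so $\tau\theta\in F\theta$.

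The coordinates of $e_j$ in the basis $e_0,\dots,e_{m-1}$ are rational functions of $\theta$. Their poles lie at $\infty$ or among the poles of $l_1,\dots,l_m$. We show that the orders of these poles are bounded uniformly in $j$. The $e_j$ then lie in a finite-dimensional $F$-space, and an $F$-linear relation between them is the required operator.

Consider a point $\theta=\alpha\in F$, with $\alpha\ne0$ in the second case. The polynomial $(\theta-\alpha)'$ does not vanish there, since otherwise $\theta-\alpha$, respectively $\theta/\alpha$, would be a new constant. So Lemma~\ref{finite} applies.

There remain the point $\infty$ and, in the second case, the point $0$. In the completion at such a point, both derivations satisfy the bound of Lemma~\ref{slope} with $d=1$. Suppose that $r>1$, and let $b$ be given by that lemma. Since $|x|=1$, the series
\[
c=\sum_{j\ge0}\frac{(-x)^j}{j!}\,\partial^jb
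\]
converges, and $|c|=|b|>1$. Its derivative telescopes, so $c'=0$. Write $c=\sum_jc_j\theta^j$ with $c_j\in F$, and let $c_n\theta^n$ be the dominant term. Then $n\ne0$.

In the second case we get $(c_n\theta^n)'=0$. In the first case, the two leading coefficients of $c'$ give $c_n'=0$ and $(nc_n\theta+c_{n-1})'=0$. Either way $K$ has a new constant, which is impossible. Hence $r\le1$. So the $l_j$ have no pole at this point, and neither have the coordinates of the $e_j$.
\end{proof}

\subsection{Removing one linear differential equation}
We use the Galois correspondence for Picard--Vessiot extensions $N/F$. We also use that the Lie algebra of the Galois group consists of the $F$-derivations of $N$ that commute with $\partial$, and that an extension with group $\Ga$ or $\Gm$ is generated by one integral or one exponential \citep[Chapter 1]{vdps}.

\begin{lemma}\label{pv}
If $N/F$ is a Picard--Vessiot extension and both fields are stable under $\tau$, then $N$ descends to $F$.
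\end{lemma}
\begin{proof}
We use induction on the dimension of the Galois group $\Gamma$. Replacing $F$ by its algebraic closure in $N$, we may assume that $\Gamma$ is connected and non-trivial. It suffices to find a closed normal subgroup $D$ of positive dimension such that $N^D$ is stable under $\tau$ and $N$ descends to $N^D$.

Suppose first that $\Gamma=\Gm^a\times\Ga^b$ with $a\ge1$. Then $N=F(\eta_1,\dots,\eta_b,\theta_1,\dots,\theta_a)$ with $\eta_i'\in F$ and $\theta_i'/\theta_i\in F$. The elements $\tau\eta_i$ and $\tau\theta_i/\theta_i$ have derivatives in $F$. They are therefore fixed by $\Gm^a$ and lie in $F(\eta_1,\dots,\eta_b)$. So the field obtained by omitting $\theta_a$ is stable under $\tau$, and Lemma~\ref{onestep} applies.

Otherwise $\Gamma$ is a power of $\Ga$ or is not commutative. Put $D=\Gamma$ in the first case and $D=[\Gamma,\Gamma]$ in the second. The map $\delta\mapsto[\tau,\delta]$ preserves the Lie algebra $\fg$ of $\Gamma$, and $[\tau,c\delta]=(\tau c)\delta+c[\tau,\delta]$ for $c\in\CC$. By the last assertion of Lemma~\ref{generic}, $\fg$ has a basis that commutes with $\tau$. Thus $\fg=\CC\otimes\fg_0$, where $\fg_0=\{\delta\in\fg:[\tau,\delta]=0\}$ is a Lie algebra over the algebraically closed field $\{c\in\CC:\tau c=0\}$.

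The Lie algebra of $D$ is generated by nilpotent elements of $\fg$ that lie in $\fg_0$. This is clear in the first case. In the second, take a Levi decomposition $\fg_0=\mathfrak l\ltimes\mathfrak r$, so that $[\fg_0,\fg_0]=\mathfrak l+[\fg_0,\mathfrak r]$. The algebra $\mathfrak l$ is generated by root vectors. These and the elements of $[\fg_0,\mathfrak r]$ are nilpotent in every finite-dimensional representation \citep[Chapter I, \S\S5--6]{bourbaki}.

Each non-zero such element $\delta$ generates a subgroup $H\cong\Ga$. Its fixed field $\ker\delta$ is stable under $\tau$, so $N$ descends to $N^H$ by Lemma~\ref{onestep}. These subgroups generate $D$. Hence $N^D$ is stable under $\tau$, and $D=H_n\cdots H_1$ is a finite product of them, with repetitions allowed \citep[2.2 and 7.6]{borel}.

Given a non-zero caloric ideal $I_0\subset N[\partial]$, define
\[
I_j=N[\partial]\cdot\big(I_{j-1}\cap N^{H_j}[\partial]\big)\qquad(1\le j\le n).
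\]
Each $I_j$ is non-zero, caloric, $H_j$-invariant and contained in $I_{j-1}$. So $I_j\subset\sigma I_{j-1}$ for all $\sigma\in H_j$, and consequently $I_n\subset\bigcap_{\sigma\in D}\sigma I_0$. This intersection is thus a non-zero $D$-invariant left ideal. Its monic generator is fixed by $D$ and lies in $I_0$.
\end{proof}

\subsection{Conclusion of the proof}
\begin{lemma}\label{descent}
Let $h$ be entire, and let $\tau$ have the two properties in Lemma~\ref{generic}. If $h$ has closed form, it solves a non-zero linear differential equation over $\CC(x)$.
\end{lemma}
\begin{proof}
Choose $a\in\Q(i)$ at which all equations of the tower are non-singular. By adjoining all their solutions near $a$, we may assume that each $K_j/K_{j-1}$ is a Picard--Vessiot extension inside $\CC((x-a))$, with fundamental matrix $Y_j$. Let $\tau$ act on the coefficients of Laurent series. It commutes with $\partial$, kills $x$, and satisfies $\tau h=h''$.

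Let $F_j$ be the smallest $\tau$-stable field containing $K_j$, so that $F_0=\CC(x)$. The annihilator of $h$ in $F_n[\partial]$ is non-zero and caloric. It remains to prove that $F_j$ descends to $F_{j-1}$.

The field $F_j$ is the union of the fields $E_k=F_{j-1}(Y_j,\tau Y_j,\dots,\tau^kY_j)$. Each $E_k$ is a Picard--Vessiot extension of $F_{j-1}$, for the block triangular system obtained by applying $1,\tau,\dots,\tau^k$ to the equation of $Y_j$. Let the monic operator $L$ generate a caloric ideal of $F_j[\partial]$. Let $M\subset E_k$ be the $\partial$-field generated by its coefficients over $F_{j-1}$. Since $\tau L$ has lower order than $L$, it is minus the remainder of $L\partial^2$ on right division by $L$. Hence $M$ is stable under $\tau$.

Let $N\subset E_k$ be generated by the fields $\sigma M$, for $\sigma\in\operatorname{Gal}(E_{k+1}/F_{j-1})$. It is a Picard--Vessiot extension of $F_{j-1}$. We claim that it is stable under $\tau$. The derivation $\eta=\sigma\tau\sigma^{-1}-\tau$ from $N$ to $E_{k+1}$ kills $F_{j-1}$ and commutes with $\partial$. It therefore maps a fundamental matrix $Y$ of $N$ to $Y$ times a constant matrix, so $\eta N\subset N$. For $w\in M$ we obtain
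\[
\tau\sigma w=\sigma\tau w-\eta\sigma w\in N,
\]
which proves the claim. Now apply Lemma~\ref{pv} to the ideal $N[\partial]L$.
\end{proof}

A link $g$ is holonomic if and only if $Pg=0$ as a distribution for some non-zero operator $P(y,\partial_y)$ with polynomial coefficients. Indeed, such an equation makes $g$ analytic away from the zeros of the leading coefficient. Conversely, a common left multiple of the equations on the pieces sends $g$ to a distribution of finite support, which is killed by a polynomial.

Integration by parts gives
\begin{equation}\label{weyl}
u_{Pg}(x,v)=P(x+v\partial,\partial)\,u_g(x,v).
\end{equation}
The substitution $P\mapsto P(x+v\partial,\partial)$ is an automorphism of the ring of such operators. Moreover $u_{Pg}(\cdot,v)=0$ implies $Pg=0$. On the imaginary axis, $u_{Pg}$ is a non-vanishing multiple of the rescaled Fourier transform of the tempered distribution $e^{-y^2/2v}Pg$.

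So, for any one $v$, the function $u_g(\cdot,v)$ solves a linear equation with polynomial coefficients if and only if $g$ is holonomic. This proves (b)$\Leftrightarrow$(c), and (c)$\Rightarrow$(a) is trivial. Under (a), one of the variances is generic, and Lemma~\ref{descent} gives (b). \qed

\section{Proof of Theorem~\ref{t2}}
Suppose that $u_g(\cdot,v_0)\in\cP$. Completing the square and using
\[
\E\,\Phi(a+bZ)=\Phi\big(a/\sqrt{1+b^2}\big)
\]
shows that a Gaussian convolution of small variance sends $e^q\Phi(\ell)$ to a function of the same form. For complex coefficients this follows by analytic continuation. Polynomial factors are handled by \eqref{weyl}. Hence $u_g(\cdot,v)\in\cP$ for all $v$ in an interval to the right of $v_0$.

The remaining assertions follow from Lemma~\ref{generic} and the next lemma.

\begin{lemma}\label{shape}
Let $h\neq0$ be entire, and let $\tau$ have the two properties in Lemma~\ref{generic}. If $h$ is $\Phi$-elementary, then $h\in\cP$.
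\end{lemma}

\subsection{Symmetries of the formula}
Let $K$ be the top field of the tower, in which we adjoin $\phi(f)$ before $\Phi(f)$. Let $\theta_1,\dots,\theta_n$ be those generators that are transcendental over the preceding field. In the space of differentials $\Omega_{K/\CC(x)}$, define
\[
\omega_j=\begin{cases}
d\theta_j/\theta_j-df&\text{if }\theta_j=e^f,\\
d\theta_j-df/f&\text{if }\theta_j=\log f,\\
d\theta_j-E\,df-\theta_j\alpha_j&\text{if }\theta_j=\Phi(f).
\end{cases}
\]
In the third case, $E=\phi(f)$ and $\alpha_j=dE/E+f\,df$. In the other two, put $\alpha_j=0$. The $\omega_j$ are triangular in the $d\theta_j$, so they form a basis.

Let $\mathcal L(a\,db)=a'\,db+a\,d(b')$ be the Lie derivative along $\partial$. Direct computation gives
\[
\mathcal L\omega_j=\mathcal L\alpha_j=0,\qquad d\alpha_j=0,\qquad d\omega_j=\alpha_j\wedge\omega_j .
\]
For example, in the third case $\mathcal L(d\theta_j-E\,df)=f'\,dE-E'\,df=\theta_j'\alpha_j$.

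Let $\fs$ be the Lie algebra of $\CC(x)$-derivations of $K$ that commute with $\partial$. For any $\CC(x)$-derivation $X$ and any differential $\omega$,
\[
\omega(X)'=(\mathcal L\omega)(X)+\omega([\partial,X]).
\]
So the basis dual to the $\omega_j$ is a $\CC$-basis of $\fs$, and $\omega_j,\alpha_j$ take constant values on $\fs$. In particular, an element of $K$ killed by $\fs$ is algebraic over $\CC(x)$. If it extends meromorphically to $\CC$, it is rational.

For $X,Y\in\fs$, the formulas for the exterior derivatives give
\begin{equation}\label{mc}
\alpha_j([X,Y])=0,\qquad\omega_j([X,Y])=\alpha_j(Y)\omega_j(X)-\alpha_j(X)\omega_j(Y).
\end{equation}
Hence $\fa=[\fs,\fs]$ is commutative, and $\fs$ is solvable.

\subsection{The exponents}
By Lemma~\ref{descent}, the annihilator of $h$ in $\CC(x)[\partial]$ is non-zero. It is caloric; let $L$ be its monic generator. Apply Lemma~\ref{finite} with $F=\CC$ and $t=x-\alpha$, for any $\alpha\in\CC$. It shows that the $e_j$ generate a $\partial$-stable lattice at $\alpha$. In a basis of this lattice, the equation becomes a system without singularity at $\alpha$. Therefore \emph{all solutions of $L$ are entire}.

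Let $S\subset K$ be the smallest $\fs$-stable complex vector space containing $h$. It consists of solutions of $L$. By Lie's theorem, it has a basis in which $\fs$ is triangular, with diagonal characters $\chi_1,\dots,\chi_m$.

The Wronskian $W_j$ of the first $j$ basis elements is entire and is an eigenvector of $\fs$. Its logarithmic derivative is therefore rational, so $W_j$ is a polynomial times the exponential of a polynomial. With $W_0=1$, we can write
\[
z_j=W_j/W_{j-1}=r_je^{q_j},\qquad r_j\in\CC(x),\quad q_j\in\CC[x].
\]
The algebra $\fs$ acts on $z_j$ by $\chi_j$. By minimality, $L=(\partial-z_m'/z_m)\cdots(\partial-z_1'/z_1)$. We claim that each $q=q_j$ satisfies
\begin{equation}\label{hj}
\deg q\le2\qquad\text{and}\qquad\tau q-(q')^2\ \text{is constant}.
\end{equation}

Take the first index $j$ with $q_j'=q'$. For $i<j$, the operator $\partial-z_i'/z_i$ is bijective on the formal space $e^q\,\CC((1/x))$, because $q'-q_i'$ is a non-zero polynomial. Solving backwards from $r_je^q$ gives a non-zero solution of $L$ in that space.

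The solutions of $L$ in this space form a finite-dimensional space. It is stable under $\tau-\partial^2$, because $L(\tau y-y'')=\tau(Ly)-T(L)y$. We have
\[
(\tau-\partial^2)(e^qf)=e^q\big[(\tau q-(q')^2)f+\tau f-2q'f'-q''f-f''\big].
\]
If \eqref{hj} failed, the first term would dominate and would raise the degree of every non-zero $f$. This is impossible in a finite-dimensional space, so \eqref{hj} holds.

\subsection{At most one probit factor}
Choose $X\in\fs$ at which no non-zero $\alpha_j$ and no non-zero integer combination of the $\chi_j$ vanishes. By \eqref{mc}, $\operatorname{ad}X$ is diagonalizable and invertible on $\fa$. Hence $\fs=\ker(\operatorname{ad}X)\oplus\fa$.

Decompose $S=\bigoplus_\gamma S_\gamma$ into generalized eigenspaces of $X$. Each $\gamma$ determines one character $\chi_j$; write $z_\gamma$ and $q_\gamma$ for a corresponding $z_j$ and $q_j$. Call $\delta\in\fa$ a \emph{root vector} if $[X,\delta]=c\delta$. Such a $\delta$ maps $S_\gamma$ to $S_{\gamma+c}$. The algebra $\fa$ kills every $z_j$ and acts nilpotently on $S$. Let $S^{(k)}$ be the submodule killed by all products of $k$ elements of $\fa$.

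\emph{Step 1.} Let $U\subset K$ be a finite-dimensional $\fs$-module of functions meromorphic on $\CC$, all of whose diagonal characters equal $\chi_j$. Then $U\subset\CC(x)z_j$.

To see this, divide by $z_j$. The characters become zero, so the Wronskians of a triangular basis are rational. Every element is then killed by a product of operators $y\mapsto r\,(y/r)'$ with $r$ rational. A meromorphic function with rational derivative is rational, so undoing these operators one at a time proves the assertion.

Applying this to the modules $S^{(1)}\cap S_\gamma$ gives a basis $y_1,\dots,y_k$ of $S^{(1)}$ with $y_i\in S_{\gamma_i}\cap\CC[x]e^{q_{\gamma_i}}$. Let $L_1\in\CC(x)[\partial]$ be the monic operator with kernel $S^{(1)}$.

\emph{Step 2.} We show that $S^{(2)}\subset\cP$. Let $y\in S^{(2)}\cap S_\gamma$. The space $L_1(S^{(2)}\cap S_\gamma)$ is an $\fs$-module killed by $\fa$, so Step 1 gives $L_1y\in\CC(x)z_\gamma$. Define meromorphic functions $c_i\in K$ by
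\begin{equation}\label{voc}
\sum_{i=1}^kc_i\,y_i^{(l)}=y^{(l)}\qquad(0\le l<k).
\end{equation}
Variation of constants gives $c_i'\in\CC(x)e^{Q_i}$, where $Q_i=q_\gamma-q_{\gamma_i}$.

Subtract derivatives of elements of $\CC(x)e^{Q_i}$ to remove the multiple poles of $c_i'$. No simple pole can remain, since $c_i$ is meromorphic. In the same way, the polynomial part reduces to a constant if $\deg Q_i=2$, and to zero otherwise. Therefore
\begin{equation}\label{ci}
c_i=\rho_i\,z_\gamma/y_i+\beta_i\Phi(\ell_i)+\kappa_i ,
\end{equation}
with $\rho_i$ rational, $\ell_i$ affine, $\beta_i,\kappa_i\in\CC$, and $\beta_i=0$ unless $\deg Q_i=2$. Substitute this in $y=\sum_ic_iy_i$. The term $(\sum_i\rho_i)z_\gamma$ is entire because all other terms are. Hence $y\in\cP$.

We record one consequence. Suppose that a root vector $\delta$ sends $y$ to a non-zero element $\sum_i\lambda_iy_i$ of $S_{\tilde\gamma}$. Applying $\delta$ to \eqref{voc} gives $\delta c_i=\lambda_i$. For an index with $\lambda_i\ne0$, \eqref{ci} forces $\beta_i\ne0$. So
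\begin{equation}\label{degtwo}
\deg(q_\gamma-q_{\tilde\gamma})=2 .
\end{equation}

\emph{Step 3.} We show that $S=S^{(2)}$. Otherwise there are $y\in S^{(3)}\cap S_\gamma$ and root vectors $\delta,\tilde\delta$ with $\delta\tilde\delta y\ne0$. Since $\fa$ is commutative, the four vectors
\[
y,\qquad\delta y,\qquad\tilde\delta y,\qquad\delta\tilde\delta y
\]
are all non-zero. Let $\zeta_1,\dots,\zeta_4$ be the functions $z_\gamma$ of their eigenspaces, and let $a_1,\dots,a_4$ be the corresponding polynomials $q_\gamma'$.

The first and fourth eigenvalues have the same sum as the second and third. By the choice of $X$, so have the characters. Thus $\zeta_1\zeta_4/(\zeta_2\zeta_3)$ is killed by $\fs$ and is rational, which gives $a_1+a_4=a_2+a_3$. By \eqref{hj}, $\tau a_i=(a_i^2)'$. It follows that
\[
a_1^2+a_4^2-a_2^2-a_3^2=2(a_4-a_2)(a_4-a_3)
\]
is constant. But $\delta y$ and $\tilde\delta y$ lie in $S^{(2)}$, so both factors on the right have degree one by \eqref{degtwo}. This is a contradiction.

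Hence $h\in S=S^{(2)}\subset\cP$, which proves Lemma~\ref{shape} and Theorem~\ref{t2}. \qed

\section{Proof of Theorem~\ref{t3}}
Let $h=u_G(\cdot\,;\pi)$ with $\pi$ generic, let $k\in\{0,1\}$, and let $C\ge k+3$. Suppose that $h^{(k)}$ is $\Phi$-elementary. It also satisfies \eqref{flow}, so $h^{(k)}\in\cP$ by Lemma~\ref{shape}.

\subsection{Specializing to the arg max}
Choose $\lambda_0>0$ transcendental over the countable field generated by the $h^{(n)}(0)$, and put $H(x)=h(\lambda_0x)$. Every polynomial relation over $\Q$ between the Taylor coefficients of $H$ at $0$ then holds for $u_G(\lambda x;\tilde\pi)$, for all $\lambda$ and $\tilde\pi$.

Take $\tilde\pi$ with $v_1=\varepsilon\lambda^2$, and with $\mu_j=0$ and $v_j=\lambda^2$ for $j>1$. Let $\lambda\to\infty$. By \eqref{argmax} and dominated convergence, the Taylor coefficients tend to those of $\E\,\Phi(x+\sqrt\varepsilon Z)^{C-1}$. As $\varepsilon\to0$, these tend to the coefficients of $\Phi^{C-1}$. So there is a $\Q$-algebra homomorphism sending the Taylor coefficients of $H$ to those of $\Phi^{C-1}$.

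A homomorphism from a subring of a field into an algebraically closed field extends to a valuation ring, with kernel the maximal ideal \citep[Theorem 5.21]{am}. We obtain a valuation ring $\cO$ of $\CC$ and a reduction map $\cO\to\CC$, denoted by a bar, such that
\[
H\in\cO[[x]],\qquad\bar H=\Phi^{C-1}.
\]
Reduction extends to the ring $\cO_x$ of quotients $P/Q$ with $P,Q\in\cO[x]$ and $\bar Q\ne0$. It commutes with $\partial$, so it extends to a ring homomorphism $\cO_x[\partial]\to\CC(x)[\partial]$. Every non-zero rational function is a constant multiple of a unit of $\cO_x$.

\subsection{Two blocks of factors}
Say that $\partial-a-r'/r$, with $a$ a polynomial and $r$ rational, has \emph{type} $a$. If $a\in\cO[x]$, this operator reduces to one of type $\bar a$. Otherwise a constant multiple of it reduces to multiplication by a non-zero polynomial.

Write $H^{(k)}=\sum_jp_je^{q_j}\Phi(\ell_j)$. Let $L_1$ be the monic operator whose kernel is spanned by the $p_je^{q_j}$. Then $L_1H^{(k)}$ is a sum of terms $r_je^{q_j-\ell_j^2/2}$ with $r_j$ rational. Let $L_2$ be the monic operator whose kernel is spanned by these terms. Thus $L_2L_1H^{(k)}=0$.

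Each of the two kernels has a basis of functions $re^q$. By taking successive Wronskians, any ordering of this basis gives a factorization into first-order operators whose types $q'$ are applied in that order. Within each of $L_1$ and $L_2$, choose the order so that all factors of reduced type $-(k+2)x$ act before those of reduced type $-(k+1)x$, and these before those of reduced type $-kx$.

Scale the factors by constants, clear denominators on the left, and reduce. We obtain a product of first-order operators and non-zero multiplications that kills $(\Phi^{C-1})^{(k)}$. In order of application, its types do not contain the subsequence
\begin{equation}\label{subseq}
-kx,\qquad-(k+1)x,\qquad-(k+2)x,
\end{equation}
since each of the two blocks can supply at most one of its terms.

\subsection{Three blocks are needed}
For $0\le j<C$, put
\[
y_j=\frac{(C-1)!}{(C-1-j)!}\,\Phi^{C-1-j}\phi^j,
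\]
and put $y_C=0$. Then $y_j'=-jx\,y_j+y_{j+1}$ and $(\Phi^{C-1})^{(k)}=y_k$. The functions $y_0,\dots,y_{C-1}$ are linearly independent over $\CC(x)$, since $\Phi/\phi$ is transcendental.

Say that a $\CC(x)$-combination $r\,y_j+\tilde r\,y_{j+1}+\cdots$ with $r\ne0$ has \emph{level} $j$. Non-zero multiplications preserve the level. An operator $\partial-b$ never lowers it, and removes the $y_j$ term only if $b=-jx+r'/r$, that is, only if its type is $-jx$. In that case the new coefficient of $y_{j+1}$ is
\[
r\,(1+w'-xw),\qquad w=\tilde r/r .
\]
This is not zero, because a rational solution of $w'-xw+1=0$ could have no poles and could not be a polynomial. So for $j\le C-2$ the level rises by exactly one.

Since $k+2\le C-1$, a product that kills $y_k$ must leave the levels $k$, $k+1$ and $k+2$ in turn. Its types therefore contain \eqref{subseq}, a contradiction. \qed

\section{Proof of Theorem~\ref{t4}}
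Let $h=u_s(\cdot,v)$, and let $\sigma$ be the shift $x\mapsto x+2\pi i$. The sigmoid has period $2\pi i$ and residue $1$ at $-\pi i$. Shifting the contour of integration gives the known functional equation
\[
\sigma h-h=E,\qquad E(x)=\frac{2\pi i}{\sqrt{2\pi v}}\,e^{-(x+\pi i)^2/2v}.
\]
Put $Y=e^{-2\pi ix/v}$ and $q=e^{4\pi^2/v}>1$. Then $\sigma Y=qY$ and $\sigma E=qYE$. The functions $x,Y,E$ are algebraically independent, and $F=\CC(x,Y,E)$ is stable under $\sigma$ and $\partial$.

The $\sigma$-invariant elements of $F$ are constants. Indeed, expand such an element in powers of $E$. The coefficient $r$ of $E^j$ satisfies $r=(qY)^j\sigma r$, and comparing orders in $Y$ gives $r=0$ unless $j=0$. Next expand in powers of $Y$. The coefficient $r\in\CC(x)$ of $Y^j$ satisfies $r=q^j\sigma r$, and letting $x\to\infty$ gives $r=0$ unless $j=0$. Finally, a periodic rational function is constant.

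Suppose that $h,h',\dots,h^{(m)}$ are algebraically dependent over $F$. Choose a monic relation $P\in F[X_0,\dots,X_m]$ whose leading monomial is smallest in a monomial order refining the degree. Apply $\sigma$ to its coefficients and substitute $X_j+E^{(j)}$ for $X_j$. The result is a monic relation with the same leading monomial, so it equals $P$.

This operation commutes with partial derivatives in the $X_j$. It therefore fixes some polynomial $\sum_jc_jX_j+f$ of degree exactly one. The $c_j$ are $\sigma$-invariant, hence constant, and
\[
f-\sigma f=\sum_jc_jE^{(j)}=p(x)E
\]
for a non-zero polynomial $p$. The coefficient $r\in\CC(x,Y)$ of $E$ in the expansion of $f$ then satisfies $r-qY\sigma r=p$. Expanding at $Y=0$ forces
\[
r=\sum_{j\ge0}q^{j(j+1)/2}\,p(x+2\pi ij)\,Y^j .
\]
For every $x$ this series has radius of convergence zero, which contradicts the rationality of $r$. This proves the first assertion.

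For softmax, let $h=u_G(\cdot\,;\pi)$ with $\pi$ generic. Set $\mu_2=0$ in \eqref{multi} and let $\mu_3,\dots,\mu_C\to-\infty$. The Taylor coefficients at $0$ converge to those of $u_s(\cdot,v_1+v_2)$. As in Appendix E, there is a valuation ring $\cO$ of $\CC$ with $h\in\cO[[x]]$ and $\bar h=u_s(\cdot,v_1+v_2)$.

An algebraic differential equation for $h$ can be scaled so that all its coefficients lie in $\cO$ and one of them equals $1$. Its reduction would be a non-zero equation for $u_s(\cdot,v_1+v_2)$, which we have just excluded. \qed

\end{document}
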